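\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{The sparse $p_0$ model with many covariates:\\ sharp dimension thresholds for maximum likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many covariates the unrestricted maximum likelihood estimator (MLE) can accommodate in the $p_0$ model for a directed network on $n$ nodes. Wang (2021) proved uniform consistency for a fixed number $p$ of bounded covariates. For deterministic covariates, we prove an $\ell_\infty$-error bound that allows $p$ to exceed $n$ and, for fixed $p$, improves both her condition and her rates. For bounded, well-conditioned covariates in a dense network, it requires only $p=o(n^{4/3})$. A counterexample shows that this threshold is exact. For sub-Gaussian covariates that are independent across pairs of nodes, and node effects giving edge probabilities of a common order $\rho_n$, the threshold rises to the number of edges. The $\ell_\infty$-error of the node parameters plus the $\ell_2$-error of the regression coefficient is then of order $\{\log n/(n\rho_n)+p/(n^2\rho_n)\}^{1/2}$, which is the minimax rate. Thus the MLE is consistent when $n\rho_n/\log n\to\infty$ and $p=o(n^2\rho_n)$, and otherwise no estimator is uniformly consistent in this loss.

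\medskip\noindent
\textbf{Key words}: Consistency; Degree heterogeneity; Homophily; Increasing dimension; Maximum likelihood estimator; Minimax rate.
\end{abstract}

\section{Introduction}

Nodes in a directed network differ in how many links they send and receive, and whether two nodes are linked also depends on what they have in common. The covariate-$p_0$-model of Yan et al.\ \cite{YJFL} and Wang \cite{Wang} describes both features. Let $a_{ij}$ indicate an edge from $i$ to $j$ in a graph on the nodes $1,\dots,n$. Given covariates $Z_{ij}\in\R^p$, the $a_{ij}$, $i\ne j$, are independent with
\begin{equation}\label{model}
P(a_{ij}=1)=\mu(\nu+\alpha_i+\beta_j+Z_{ij}^\top\gamma),\qquad \mu(x)=\frac{\exp(x)}{1+\exp(x)}.
\end{equation}
Here $\nu$ governs the density, the sender and receiver effects $\alpha_i,\beta_j$ form the node parameter $\eta$, and $\gamma$ measures homophily.

Let $b_n$ be the reciprocal of the smallest edge variance, and let $\kappa_n/n^2$ bound the inverse of the profile information for $\gamma$. Theorem 1 of \cite{Wang} states that if $p$ is fixed, the covariates are bounded and $\kappa_n^2b_n^{18}=o(n/\log n)$, then the MLE exists with high probability and
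\begin{equation}\label{old}
\|\widehat\eta-\eta^*\|_\infty=O_p\Big(b_n^3\sqrt{\frac{\log n}{n}}\Big),\qquad
\|\widehat\gamma-\gamma^*\|_\infty=O_p\Big(\frac{\kappa_nb_n^9\log n}{n}\Big).
\end{equation}

Interactions, basis expansions and detailed records on pairs of nodes lead to large $p$. Each node parameter enters only $n-1$ observations, so it is not clear that it can be estimated once $p$ exceeds $n$. We show that it can, with neither a penalty nor a sparsity assumption on $\gamma$, and we locate the point at which this fails.

For arbitrary deterministic covariates, Theorem \ref{th:fixed} gives a finite-sample bound that contains \eqref{old}. When the edge variances are comparable and the covariates are bounded and well conditioned, it yields consistency if $b_n=o(n/\log n)$ and
\begin{equation}\label{threshold}
p=o\big(\min\{(n/b_n)^2,\ (n^2/b_n)^{2/3}\}\big).
\end{equation}
Theorem \ref{th:sharp} shows that neither term in \eqref{threshold} can be relaxed. For covariates that are independent across pairs, Theorem \ref{th:random} allows any $p$ of smaller order than the expected number of edges in a sparse network. Theorem \ref{th:lower} gives the matching lower bound. There is no logarithmic gap in either pair of results.

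\subsection{Related work}

The $p_0$ model without covariates was analysed in \cite{YLZ}. Graham \cite{Graham} and Yan et al.\ \cite{YJFL} studied restricted MLEs with covariates, and Jochmans \cite{Jochmans} studied a conditional likelihood based on quadruples of nodes. Unrestricted estimators were treated in \cite{Wang,WZY} and, for bipartite networks, by Wu, Wang and Yan \cite{WWY}. In the logistic case the last paper has fixed $p$ and the same condition and rates as \eqref{old}. Penalized estimators for directed networks appear in \cite{SL,YLZh}. In the $\beta$-model without covariates, Feng et al.\ \cite{Feng} reach densities close to $\log n/n$ by subgraph counting.

Paired comparison models are closely related. Covariates are included in \cite{FHY,Dong,Yan25}. The closest to our question is Yan \cite{Yan25}, who lets their number diverge. Without covariates, Yang and Ma \cite{YM} obtain entrywise bounds on general comparison graphs that are optimal up to logarithmic and dynamic-range factors. We know of no result in either literature that identifies the largest admissible dimension.

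In regression with $m$ observations, a barrier near dimension $m^{2/3}$ for linear functionals of M-estimators goes back to Portnoy \cite{Portnoy} and Mammen \cite{Mammen}. The second term in \eqref{threshold} is of this kind, and our counterexample uses the familiar outward bias of the logistic MLE \cite{SC}. Sharp risk bounds for logistic regression with regular random designs are given in \cite{CLM}. They do not provide $\ell_\infty$-bounds for the coefficients of $2n-1$ node indicators.

Our proofs borrow several ideas. Effective resistances and electrical flows were used for the Bradley--Terry MLE by Chen \cite{Chen}, and level sets of the error in \cite{HXC,YM}. We use the entropy method for Bernoulli variables \cite{BL}. The proof of Theorem \ref{th:random} extends leave-one-out arguments \cite{EK,CFMW} to deleted sets of observations, and combines them with the symmetric polynomial method of \cite{SSS}.

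Section \ref{sec:mle} defines the estimator, Section \ref{sec:main} states the results, and Section \ref{sec:disc} discusses their limits. The proofs are in the appendix.

\section{Maximum Likelihood Estimation}\label{sec:mle}

Let $n\ge4$ and $p\ge1$. As in \cite{Wang}, we identify the model by $\nu=\beta_n=0$. Passing to the restriction $\alpha_n=\beta_n=0$, which retains $\nu$, at most doubles the $\ell_\infty$-errors below. Put $\eta=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{n-1})^\top$ and $\theta=(\eta,\gamma)$.

Let $\cE$ be the set of dyads $e=(i,j)$ with $i\ne j$. Define $T_e$ by $T_e^\top\eta=\alpha_i+\beta_j$, and put $x_e=(T_e,Z_e)$. The log-likelihood is
\[
\ell(\theta)=\sum_{e\in\cE}\big[a_ex_e^\top\theta-\log\{1+\exp(x_e^\top\theta)\}\big].
\]
The MLE $\widehat\theta=(\widehat\eta,\widehat\gamma)$ maximizes $\ell$ over $\R^{2n-1+p}$. If the $x_e$ span this space, $\ell$ is strictly concave, so a solution of the score equations
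\begin{equation}\label{score}
\sum_e\{a_e-\mu(x_e^\top\theta)\}x_e=0
\end{equation}
is the unique MLE.

\section{Theoretical Properties}\label{sec:main}

A star marks a true value. Write $\pi_e=x_e^\top\theta^*$, $\mu_e=\mu(\pi_e)$, $w_e=\mu'(\pi_e)$ and $z_{\max}=\max_e\|Z_e\|_\infty$. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. Since $|\mu''|\le\mu'$,
\begin{equation}\label{ratio}
\exp(-|u|)\le\mu'(x+u)/\mu'(x)\le\exp(|u|).
\end{equation}

\subsection{Consistency with arbitrary covariates}

In this subsection the covariates are deterministic. Define
\[
V=\sum_ew_eT_eT_e^\top,\quad W=V^{-1}\sum_ew_eT_eZ_e^\top,\quad \widetilde Z_e=Z_e-W^\top T_e,\quad H=\sum_ew_e\widetilde Z_e\widetilde Z_e^\top .
\]
The matrix $H$ is the profile information for $\gamma$. We assume that it is positive definite, which is equivalent to identifiability. Let
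\[
b_n=\max_e\frac1{w_e},\qquad \kappa_n=\frac{n^2}{\lambda_{\min}(H)},\qquad \tau_n=\frac{\max_ew_e}{\min_ew_e},\qquad M_n=\max_e|Z_e^\top\gamma^*|.
\]
These $b_n$ and $\kappa_n$ are no larger than those of \cite{Wang}, which are suprema over a neighbourhood of the truth. Heterogeneity and the leverage of the covariates enter through
\[
\Lambda_n=\min\{\tau_n^{1/3},\ \exp(3M_n)\log b_n\},\qquad h_n=\Lambda_n^2\max_eZ_e^\top H^{-1}Z_e .
\]
Note that
\begin{equation}\label{hbound}
1\le\Lambda_n\le b_n^{1/3},\qquad h_n\le\Lambda_n^2z_{\max}^2\kappa_np/n^2 .
\end{equation}
Finally, put
\[
K_n=b_n+\log n+ph_n,\qquad \delta_n=\Big(\frac{b_n\log n}{n}+h_nK_n\Big)^{1/2}.
\]

\begin{theorem}\label{th:fixed}
There are absolute constants $c,C$ such that, if $\delta_n\le c$, then with probability at least $1-1/n$ the MLE exists, is unique, and satisfies
\[
\|\widehat\eta-\eta^*\|_\infty+\max_e|x_e^\top(\widehat\theta-\theta^*)|\le C\delta_n,\qquad
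\|\widehat\gamma-\gamma^*\|_\infty\le\frac{C\sqrt{\kappa_nK_n}}{n}.
\]
\end{theorem}

We first specialize to the setting of \cite{Wang}.

\begin{corollary}\label{cor:fixedp}
Let $p$ and $z_{\max}$ be bounded. If $b_n=o(n/\log n)$ and $\Lambda_n^2\kappa_n(b_n+\log n)=o(n^2)$, then the MLE exists with probability $1-O(1/n)$, and
\[
\|\widehat\eta-\eta^*\|_\infty=O_p\Big(\sqrt{\frac{b_n\log n}{n}}+\frac{\Lambda_n\sqrt{\kappa_n(b_n+\log n)}}{n}\Big),\qquad
\|\widehat\gamma-\gamma^*\|_\infty=O_p\Big(\frac{\sqrt{\kappa_nb_n}}{n}\Big).
\]
\end{corollary}

Since $\kappa_n\ge4/z_{\max}^2$, the condition $\kappa_n^2b_n^{18}=o(n/\log n)$ implies both hypotheses and also $\Lambda_n^2\kappa_n=o(n)$. Hence in \eqref{old} the factor $b_n^3$ improves to $b_n^{1/2}$, and $\kappa_nb_n^9\log n$ improves to $(\kappa_nb_n)^{1/2}$. If $\gamma^*$ is bounded and $\kappa_n=O(b_n)$, then $b_n=o(n/\log n)$ alone suffices, however heterogeneous the degrees are.

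Our main interest is in growing $p$.

\begin{corollary}\label{cor:growing}
Let $z_{\max}$ and $\tau_n$ be bounded and $\kappa_n=O(b_n)$. If $b_n=o(n/\log n)$ and \eqref{threshold} holds, then the MLE exists with probability $1-O(1/n)$ and $\|\widehat\theta-\theta^*\|_\infty=o_p(1)$.
\end{corollary}

For bounded $b_n$, condition \eqref{threshold} reads $p=o(n^{4/3})$. Beyond \eqref{threshold}, the MLE can exist and still be inconsistent.

\begin{theorem}\label{th:sharp}
Let $n\to\infty$ with $n\equiv1\pmod4$. Let $p=p_n$ be a power of $4$ and let $b=b(n)\ge10$, with $b(n+p)\log n=o(n^2)$. There are covariates and parameters with
\[
z_{\max}\le2,\qquad \tau_n=1,\qquad b_n=b,\qquad \kappa_n\asymp b,
\]
for which the MLE exists with probability tending to one and the following are equivalent: (i) $\|\widehat\eta-\eta^*\|_\infty=o_p(1)$; (ii) $\delta_n\to0$; (iii) condition \eqref{threshold}. Moreover, if $\liminf\delta_n>0$, then $P(|\widehat\alpha_1-\alpha_1^*|\ge c\delta_n)\to1$.
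\end{theorem}

\subsection{Consistency with independent covariates}

In Theorem \ref{th:sharp}, the covariates of one node are aligned with the bias of $\widehat\gamma$. Independence prevents such alignment. For an ordered quadruple $q=(i,k,j,l)$ of distinct nodes, let $Z_q=Z_{ij}-Z_{il}-Z_{kj}+Z_{kl}$. Fix a constant $B\ge3$.

\begin{assumption}\label{ass}
The pairs $(Z_{ij},Z_{ji})$, $i<j$, are independent, and for all $e\in\cE$ and all unit vectors $t\in\R^p$,
\[
\E\exp\{(t^\top Z_e)^2/B^2\}\le2,\qquad \sum_q\E(t^\top Z_q)^2\ge n^4/B .
\]
\end{assumption}

The second inequality says that no combination of the covariates is absorbed by the node effects. It uses the double difference of \cite{Jochmans}. The covariates may be symmetric, and they need not be centred or identically distributed. For example, $Z_{ij}$ may consist of a fixed number of bounded functions of node attributes that satisfy the second inequality, together with any number of independent standard normal or random sign coordinates. In that case one conditions on the attributes.

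For $0<\rho_n\le1/4$, define
\begin{gather*}
\Theta_n=\big\{\theta:\ \|\gamma\|_2\le B,\quad \rho_n/B\le\mu'(\alpha_i+\beta_j)\le B\rho_n\ \text{ for all } i\ne j\big\},\\
\epsilon_n=\Big(\frac{\log n}{n\rho_n}+\frac{p}{n^2\rho_n}\Big)^{1/2}.
\end{gather*}
If all $\alpha_i+\beta_j\le0$, the expected degrees are of order $n\rho_n$ and the expected number of edges is of order $n^2\rho_n$. The set $\Theta_n$ restricts only the true value, and the estimator remains unrestricted. Probabilities now refer to the covariates and edges jointly.

\begin{theorem}\label{th:random}
Suppose that Assumption \ref{ass} holds and $\theta^*\in\Theta_n$. There are $c,C$ depending only on $B$ such that, if $\epsilon_n\le c$, then with probability at least $1-C/n$ the MLE exists, is unique, and satisfies
\[
\|\widehat\eta-\eta^*\|_\infty+\|\widehat\gamma-\gamma^*\|_2\le C\epsilon_n .
\]
\end{theorem}

\begin{theorem}\label{th:lower}
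Suppose that Assumption \ref{ass} holds and $n\ge16$. There is $c>0$ depending only on $B$ such that every estimator $(\widetilde\eta,\widetilde\gamma)$ satisfies
\[
\sup_{\theta^*\in\Theta_n}P\big(\|\widetilde\eta-\eta^*\|_\infty+\|\widetilde\gamma-\gamma^*\|_2\ge c\min\{\epsilon_n,1\}\big)\ge\tfrac12 .
\]
\end{theorem}

Consistency in this loss, uniformly over $\Theta_n$, is therefore possible if and only if $n\rho_n/\log n\to\infty$ and $p=o(n^2\rho_n)$. The MLE attains the optimal rate in that whole range. In particular, fitting $O(n\log n)$ covariates leaves the rate $\{\log n/(n\rho_n)\}^{1/2}$ for the node parameters unchanged.

\section{Discussion}\label{sec:disc}

We have found the admissible number of covariates for worst-case designs and for independent designs. In dense networks the two thresholds are $n^{4/3}$ and $n^2$.

Several questions remain. We do not claim that the factor $\Lambda_n$ is optimal. When $b_n\to\infty$, the example in Theorem \ref{th:sharp} has edge probabilities near both zero and one, so it does not show that \eqref{threshold} is necessary when all probabilities are small. Theorem \ref{th:random} requires comparable values of $\mu'(\alpha_i+\beta_j)$. Stronger heterogeneity, and general high-dimensional functions of node attributes, are covered only by Theorem \ref{th:fixed}. Finally, we have not studied limiting distributions or numerical performance.

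\section{Appendix: Proofs for theorems}

We view $\cE$ as the edge set of a bipartite graph with $n$ senders and $n$ receivers. The \emph{potential} of a vector $\eta$ equals $\alpha_i$ at sender $i$ and $-\beta_j$ at receiver $j$. Thus $T_e^\top\eta$ is the potential difference along $e$. We often drop the subscript $n$. The inequalities of Efron--Stein, Hoeffding, Bernstein and McDiarmid, and the tensorization of entropy, are used in their standard forms \cite{BLM}.

\subsection{Proof of Theorem \ref{th:fixed}}

The first lemma controls the node block of the information matrix.

\begin{lemma}\label{lem:flow}
Suppose $b\le n$. Let $\widetilde w_e\in[w_e/3,3w_e]$, $\widetilde V=\sum_e\widetilde w_eT_eT_e^\top$ and $R_e=T_e^\top V^{-1}T_e$. Fix a coordinate $k$ and put $f_e=\widetilde w_e(\widetilde V^{-1}T_e)_k$. Then
\[
\text{(a) } (\widetilde V^{-1})_{kk}+\max_eR_e\le\frac{Cb}{n},\qquad
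\text{(b) } \sum_e|f_e|\le C\Lambda,\qquad
\text{(c) } \sum_e|f_e|R_e\le\frac{Cb\log n}{n}.
\]
\end{lemma}

\begin{proof}
Let $v$ be the potential of the $k$th column of $\widetilde V^{-1}$. With conductances $\widetilde w_e$, it drives a unit current between vertex $k$ and receiver $n$, and edge $e$ carries the current $|f_e|$. Order the vertices so that $v_{(1)}\ge\dots\ge v_{(2n)}$. Current runs from higher to lower potential and is conserved except at the two terminals. Hence, for every $r$,
\begin{equation}\label{cut}
\text{the edges joining the first $r$ vertices to the rest carry total current at most } 1.
\end{equation}

(a) Shift $v$ so that $0$ is a median over the senders. A receiver of positive potential has at least $n/2-1$ neighbours of nonpositive potential. Apply \eqref{cut} to the set $\{v>0\}$, and argue symmetrically for $\{v<0\}$. This bounds the sum of $|v|$ over the receivers by $Cb/n$. A median $v_0$ over the receivers therefore has $|v_0|\le Cb/n^2$. The same argument bounds the sum of $|v-v_0|$ over the senders by $Cb/n$. Thus
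\begin{equation}\label{l1}
\sum_r|v_{(r)}|\le Cb/n .
\end{equation}
Since $(\widetilde V^{-1})_{kk}$ is the potential difference between the terminals, it is at most $Cb/n$. The case $\widetilde w=w$ gives $R_e\le4\max_l(V^{-1})_{ll}\le Cb/n$.

(b) We divide the ordered vertices into consecutive groups. By \eqref{cut}, the total current between different groups is at most the number of groups. The vertices of zero potential form one group, with no internal current. We describe the groups for the $r_0$ vertices of positive potential; the negative ones are treated symmetrically. By \eqref{l1},
\begin{equation}\label{gaps}
\sum_{r<r_0}r(v_{(r)}-v_{(r+1)})\le Cb/n .
\end{equation}
Let $m=\lceil n\tau^{-2/3}\rceil\le2n\tau^{-2/3}$, and let group $g$ contain the ranks $(g-1)^2m<r\le g^2m$. There are at most $C\tau^{1/3}$ groups. A gap between ranks $r$ and $r+1$ inside group $g$ separates at most $rm$ pairs of that group if $g=1$. It separates at most $(2g-1)^2m^2/4\le3rm$ pairs if $g\ge2$. As $\widetilde w_e\le3\tau/b$, \eqref{gaps} bounds the current inside the groups by $C\tau m/n\le C\tau^{1/3}$. Hence $\sum_e|f_e|\le C\tau^{1/3}$.

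For the other bound in $\Lambda$, note that $|\pi_e|\le\log b$, so the $\alpha_i^*$ lie in an interval of length $2\log b+2M$. Divide the senders into at most $C(\log b+M)$ classes, within each of which $\alpha^*$ varies by at most one. It suffices to show that the edges meeting a class $S$ carry total current at most $C\exp(2M)$. For $|S|\le3$ this follows from \eqref{cut}. Otherwise let $s$ be a median of $v$ on $S$.

By \eqref{ratio}, the conductances joining a given receiver to $S$ differ by a factor of at most $C\exp(2M)$. Each receiver has at least $|S|/4$ neighbours in $S$ with potential at most $s$. Let $i$ run over $S$ and $j$ over the adjacent receivers. The current entering $S_+=\{i\in S:v_i\ge s\}$ is then at most
\[
\sum_{i,j:\ v_j>s}\widetilde w_{ij}(v_j-s)\le C\exp(2M)\sum_{i,j:\ v_i\le s<v_j}\widetilde w_{ij}(v_j-v_i)\le C\exp(2M),
\]
by \eqref{cut}. The current leaving $S_+$ exceeds the current entering it by at most one. The set $\{i\in S:v_i\le s\}$ is symmetric. This proves (b).

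(c) Now use the groups $G_g$ of ranks $2^{g-1}\le r<2^g$. There are at most $C\log n$ of them, so edges between groups contribute at most $Cb\log n/n$. For a group $G$, the matrix $V_G=\sum_{e\subset G}w_eT_eT_e^\top$ has rank at most $|G|$ and satisfies $V_G\preceq V$. Therefore $\sum_{e\subset G}w_eR_e=\operatorname{tr}(V^{-1}V_G)\le|G|$. The edges inside $G_g$ thus contribute at most $3|G_g|(\max_{G_g}v-\min_{G_g}v)$. Since $|G_g|\le r$ for each rank $r$ in $G_g$, \eqref{gaps} bounds the sum over $g$ by $Cb/n$.
\end{proof}

Let $J=\sum_ew_ex_ex_e^\top$, $\lambda_e=x_e^\top J^{-1}x_e$ and $\lambda=\max_e\lambda_e$. For $L=(L_1,L_2)\in\R^{2n-1}\times\R^p$, block inversion gives
\[
\sigma_L^2:=L^\top J^{-1}L=L_1^\top V^{-1}L_1+(L_2-W^\top L_1)^\top H^{-1}(L_2-W^\top L_1).
\]
The $k$th row of $W$ is $\sum_ef_eZ_e^\top$ with $\widetilde w=w$. By Lemma \ref{lem:flow}(b), its squared $H^{-1}$-norm is at most $Ch$. Consequently, when $b\le n$,
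\begin{equation}\label{lev}
\lambda_e=R_e+\widetilde Z_e^\top H^{-1}\widetilde Z_e\le R_e+Ch,\qquad
(J^{-1})_{kk}\le\begin{cases}C(b/n+h),&k\le2n-1,\\ \kappa/n^2,&k\ge2n.\end{cases}
\end{equation}
Since $\sum_ew_eR_e=2n-1$ and $\sum_ew_e\widetilde Z_e^\top H^{-1}\widetilde Z_e=p$, we also have
\begin{equation}\label{lev2}
\sum_ew_e\lambda_e^2\le C(b+ph).
\end{equation}

Next we modify the score equations away from the truth. Let $[s]$ be the point of $[-1,1]$ nearest to $s$, and put
\[
\phi_e(u)=w_e^{-1}\int_0^u\mu'(\pi_e+[s])\,ds .
\]
By \eqref{ratio}, $\phi_e'$ takes values in $[1/3,3]$ and is $3$-Lipschitz, with $\phi_e'(0)=1$. For every $a\in\{0,1\}^{\cE}$, strong convexity gives a unique solution $\Delta$ of
\begin{equation}\label{sur}
\sum_ew_e\phi_e(u_e)x_e=\sum_e(a_e-\mu_e)x_e,\qquad u_e=x_e^\top\Delta .
\end{equation}
If $\max_e|u_e|\le1$, then $\theta^*+\Delta$ solves \eqref{score} and is the unique MLE.

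\begin{lemma}\label{lem:conc}
If $\lambda\le1/54$, then for every $L\ne0$ and $0<s\le1/\lambda$,
\[
\Var(L^\top\Delta)\le36\sigma_L^2,\qquad P\big(|L^\top(\Delta-\E\Delta)|>39\sigma_L\sqrt s\big)\le2\exp(-s).
\]
\end{lemma}

\begin{proof}
Fix $a$. Let $D_e$ be the value of $\Delta$ at $a_e=1$ minus its value at $a_e=0$, with the other entries unchanged. For $f\in\cE$ put $U_{ef}=x_f^\top D_e$. Subtracting the two versions of \eqref{sur} gives $J_eD_e=x_e$, where $J_e=\sum_fw_f\omega_{ef}x_fx_f^\top$. Here $\omega_{ef}\in[1/3,3]$ is a difference quotient of $\phi_f$, and $|\omega_{ef}-\phi_f'(u_f)|\le3|U_{ef}|$. Since $J_e\succeq J/3$,
\begin{equation}\label{diff}
|L^\top D_e|\le3\sigma_L\sqrt\lambda,\qquad \sum_fw_fU_{ef}^2\le9\lambda .
\end{equation}
Let $J_0=\sum_fw_f\phi_f'(u_f)x_fx_f^\top$ and $g_f=x_f^\top J_0^{-1}L$, so that $\sum_fw_fg_f^2\le9\sigma_L^2$. The identity $J_0D_e=x_e+(J_0-J_e)D_e$ and the Cauchy--Schwarz inequality give
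\[
(L^\top D_e-g_e)^2\le\Big(3\sum_fw_f|g_f|U_{ef}^2\Big)^2\le81\lambda\sum_fw_fg_f^2U_{ef}^2 .
\]
Put $\Gamma(L)=\sum_ew_e(L^\top D_e)^2$ and $\Gamma_*=\max_f\Gamma(x_f)$. Multiplying by $w_e$ and summing yields
\[
\Gamma(L)\le18\sigma_L^2(1+81\lambda\Gamma_*).
\]
The choices $L=x_f$ give $\Gamma_*\le18\lambda+\Gamma_*/2$. Hence $\Gamma_*\le36\lambda$, and $\Gamma(L)\le36\sigma_L^2$ for every $a$. The Efron--Stein inequality $\Var(L^\top\Delta)\le\E\Gamma(L)$ proves the first claim.

Let $F=L^\top\Delta$ and $|t|\le(3\sigma_L\sqrt\lambda)^{-1}$. Write $\Ent Y=\E Y\log Y-\E Y\log\E Y$, and use a subscript $e$ for integration over $a_e$ alone. By Jensen's inequality and \eqref{diff},
\[
\Ent_e\exp(tF)\le\operatorname{Cov}_e\{tF,\exp(tF)\}\le3t^2w_e(L^\top D_e)^2\,\E_e\exp(tF).
\]
Tensorization gives $\Ent\exp(tF)\le108t^2\sigma_L^2\,\E\exp(tF)$. Equivalently, the derivative of $t^{-1}\log\E\exp(tF)$ is at most $108\sigma_L^2$. Integrating, we obtain $\log\E\exp\{t(F-\E F)\}\le108t^2\sigma_L^2$. Now apply Markov's inequality with $t=\pm\sqrt s/(3\sigma_L)$.
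\end{proof}

Let $\bar\Delta=\E\Delta=(\bar\Delta_\eta,\bar\Delta_\gamma)$, $m_e=x_e^\top\bar\Delta$ and $\psi_e=\E\phi_e(u_e)-\phi_e(m_e)$. When $\lambda\le1/54$, taking expectations in \eqref{sur} and using Taylor's formula gives
\begin{equation}\label{bias}
\sum_ew_e\{\phi_e(m_e)+\psi_e\}x_e=0,\qquad |\psi_e|\le\tfrac32\Var(u_e)\le54\lambda_e .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
For small $c$ we have $b\le n$. By \eqref{lev}, $\lambda\log n\le C\delta^2$, so both lemmas apply. Multiply \eqref{bias} by $\bar\Delta^\top$ and use $m_e\phi_e(m_e)\ge m_e^2/3$. The Cauchy--Schwarz inequality and \eqref{lev2} give
\[
\bar\Delta_\gamma^\top H\bar\Delta_\gamma\le\sum_ew_em_e^2\le9\sum_ew_e\psi_e^2\le C(b+ph).
\]
It follows that
\begin{equation}\label{gbias}
\|\bar\Delta_\gamma\|_2\le\frac{C\sqrt{\kappa(b+ph)}}{n},\qquad \Lambda\max_e|Z_e^\top\bar\Delta_\gamma|\le C\sqrt{h(b+ph)}\le C\delta .
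\end{equation}
Write $w_e\phi_e(m_e)=\widetilde w_em_e$ with $\widetilde w_e\in[w_e/3,3w_e]$. The node coordinates of \eqref{bias} read
\[
\widetilde V\bar\Delta_\eta=-\sum_e\widetilde w_eT_e\big(Z_e^\top\bar\Delta_\gamma+w_e\psi_e/\widetilde w_e\big).
\]
Since $|\psi_e|\le C(R_e+h)$, Lemma \ref{lem:flow}(b,c) gives
\[
\|\bar\Delta_\eta\|_\infty\le C\big(\delta+\Lambda h+b\log n/n\big)\le C\delta,
\]
where we used $\Lambda h\le bh\le\delta^2$. Hence also $\max_e|m_e|\le C\delta$.

Apply Lemma \ref{lem:conc} with $s=4\log n$ to all $x_e$ and all coordinate vectors. There are at most $2n^2$ of these, because $J$ is nonsingular. By \eqref{lev}, outside an event of probability $4/n^2\le1/n$,
\[
\|\Delta_\eta\|_\infty+\max_e|u_e|\le C\delta,\qquad \|\Delta_\gamma\|_\infty\le C\sqrt{\kappa K}/n .
\]
For small $c$ this implies $\max_e|u_e|\le1$, so $\widehat\theta=\theta^*+\Delta$.
\end{proof}

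Both corollaries follow by substituting \eqref{hbound}. For the rate of $\widehat\gamma$ in Corollary \ref{cor:fixedp}, combine \eqref{gbias}, where $ph=o(1)$, with the variance bound of Lemma \ref{lem:conc}.

\subsection{Proof of Theorem \ref{th:sharp}}

\emph{Construction.} Label the nodes modulo $n$. The rectangles
\[
\{i,i+1\}\times\{i+4r+2,\ i+4r+4\},\qquad 1\le i\le n,\quad 0\le r<(n-1)/4,
\]
partition $\cE$, because every sender occurs exactly once with every nonzero difference. Give each rectangle checkerboard signs $s_e=\pm1$. Distribute the rectangles as evenly as possible among $p$ classes $\cE_1,\dots,\cE_p$, so that $|\cE_k|\asymp n^2/p$.

Let $Q$ be the $p\times p$ Kronecker power of $\mathbf 1_4\mathbf 1_4^\top-2I_4$, with columns $Q_k$. It is symmetric with entries $\pm1$, and it satisfies $Q^2=pI$ and $Q\mathbf 1=\sqrt p\,\mathbf 1$. Choose $\vartheta\ge2$ with $\mu'(\vartheta)=1/b$. For $e=(i,j)\in\cE_k$, set
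\[
Z_e=s_eQ_k+1_{\{i=1\}}\mathbf 1,\qquad \gamma^*=\vartheta p^{-1/2}\mathbf 1,\qquad \alpha_1^*=-\vartheta\sqrt p,
\]
and let the other node parameters be zero. Then $\pi_e=s_e\vartheta$, $w_e=1/b$ and $\tau=\Lambda=1$.

The signs in each class have zero row and column sums. Hence $\widetilde Z_e=s_eQ_k$, and the eigenvalues of $H$ are $p|\cE_k|/b\asymp n^2/b$. Thus $\kappa\asymp b$ and $h\asymp pb/n^2$. With $\bar\lambda=b(n+p)/n^2$, we obtain
\begin{equation}\label{exdelta}
\lambda\le C\bar\lambda,\qquad \delta^2\asymp p\bar\lambda^2+\bar\lambda\log n,\qquad \bar\lambda\log n\to0 .
\end{equation}
In particular, (ii) and (iii) are equivalent. By Theorem \ref{th:fixed}, they imply (i).

\emph{Existence.} Let $\Pi$ be the orthogonal projection of $\R^{\cE}$ onto $\cX=\{(x_e^\top\theta)_e:\theta\in\R^{2n-1+p}\}$. Then $\Pi=\Pi_1+\Pi_2$, where $\Pi_1$ projects onto the arrays $(T_e^\top\eta)_e$ and $\Pi_2$ takes signed averages within classes. By Lemma \ref{lem:flow}(b), $\Pi_1$ and $\Pi$ have bounded $\ell_\infty$ operator norms.

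By \eqref{bias}, $m$ solves $\Pi\{\phi(y)+\psi\}=0$ for $y\in\cX$, where $\phi$ acts coordinatewise. With $\psi$ held fixed, the solution is unique because each $\phi_e$ is strictly increasing. Since $|y_e-\phi_e(y_e)|\le3y_e^2/2$, the map $y\mapsto\Pi\{y-\phi(y)-\psi\}$ sends $\{y\in\cX:\|y\|_\infty\le C_0\bar\lambda\}$ into itself, for a large constant $C_0$ and large $n$. Brouwer's theorem gives $\|m\|_\infty\le C_0\bar\lambda$. Lemma \ref{lem:conc} now yields $\|u\|_\infty=o_p(1)$. So $\widehat\theta=\theta^*+\Delta$ with probability tending to one.

\emph{Inconsistency.} Let $\xi_e=b(a_e-\mu_e)$, so that \eqref{sur} becomes $\Pi\phi(u)=\Pi\xi$. Define $t\in\cX$ by $t_e=s_e/|\cE_k|$ on $\cE_k$. Then
\[
\sqrt p\,\mathbf 1^\top\Delta_\gamma=\langle t,u\rangle=\langle t,\xi\rangle+\langle t,u-\phi(u)\rangle .
\]
The first term on the right has mean zero and variance at most $Cp\bar\lambda$. For $|y|<1$ we have $-s_e\phi_e''(y)\ge\frac13\tanh\frac12$, because $\vartheta\ge2$. On the event $\|u\|_\infty\le1$, the second term is therefore at least
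\[
cpn^{-2}\|u\|_2^2\ge cpn^{-2}\|\Pi\xi\|_2^2/9 .
\]
The variable $\|\Pi\xi\|_2^2/b$ has mean $d=2n-1+p$. Since $\E\xi_e^4\le b^3$ and $\Pi_{ee}=\lambda_e/b$, its variance is at most $2d+b\sum_e\Pi_{ee}^2\le(2+\lambda)d$. It thus exceeds $d/2$ with probability tending to one, and
\[
\mathbf 1^\top\Delta_\gamma\ge c\sqrt p\,\bar\lambda-o_p(1).
\]
Finally, the entry $(1,n)$ of $\Pi_1u$ equals $\widehat\alpha_1-\alpha_1^*+\mathbf 1^\top\Delta_\gamma$ and is $o_p(1)$. Together with \eqref{exdelta}, this proves the last assertion of the theorem. Applied along subsequences, it shows that (i) implies (ii). \qed

\subsection{Proof of Theorem \ref{th:random}}

Constants now depend on $B$. Put $N=n^2\rho$. As $\epsilon$ is small, $n$ is large and $n+p\le N\epsilon^2\le n^2\epsilon^2$. A \emph{line} is the set of the $n-1$ dyads with a given sender, or with a given receiver. The pairs $(a_e,Z_e)$ on a line are independent. The same holds on $\{i<j\}$ and on $\{i>j\}$, and we split sums over $\cE$ accordingly.

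Let $\osc(\eta)$ be the maximum minus the minimum of the potential of $\eta$. It bounds $\|\eta\|_\infty$ and every $|T_e^\top\eta|$. Define the compact convex set
\[
\Omega=\{\theta:\osc(\eta-\eta^*)\le1,\ \|\gamma-\gamma^*\|_2\le1\}.
\]

\begin{lemma}\label{lem:event}
There is an event $\cA$ of probability at least $1-C/n$ on which the following hold for all lines $\cI$ and all $t\in\R^p$.
\begin{enumerate}
\item[(a)] $\sum_{e\in\cI}(Z_e^\top t)^2\le CN\epsilon^2\|t\|_2^2$.
\item[(b)] $\sum_{e\in\cI}w_e^2\le Cn\rho^2$, and $w_e\ge c\rho$ for all but at most $n/10$ dyads of $\cI$.
\item[(c)] $|\sum_{e\in\cI}(a_e-\mu_e)|\le Cn\rho\epsilon$ and $\|\sum_{e\in\cE}(a_e-\mu_e)Z_e\|_2\le CN\epsilon$.
\item[(d)] For all $\theta\in\Omega$, $\eta'\in\R^{2n-1}$ and $S\subset\cE$ with $|S|\le2n$,
\[
\sum_{e\notin S}\mu'(x_e^\top\theta)(T_e^\top\eta'+Z_e^\top t)^2\ge cN\|t\|_2^2 .
\]
\end{enumerate}
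\end{lemma}

\begin{proof}
For a unit vector $t$, Assumption \ref{ass} gives $P\{\sum_{\cI}(Z_e^\top t)^2>s\}\le2^n\exp(-s/B^2)$. Take $s=C(n+p)$ and a $1/2$-net of the sphere with at most $5^p$ points. This proves (a). The same argument shows that, with probability at least $1-C/n$,
\begin{equation}\label{op}
\sum_{e\in\cE}(Z_e^\top t)^2\le Cn^2\|t\|_2^2\quad\text{for all }t .
\end{equation}

By \eqref{ratio}, $|\log(w_e/\rho)|\le\log B+|Z_e^\top\gamma^*|$. So every fixed moment of $w_e/\rho$ is bounded, and $P(w_e<c\rho)\le1/20$ for small $c$. Markov's inequality for the fourth central moment of $\sum_{\cI}w_e^2/\rho^2$, together with Hoeffding's inequality, gives (b) with failure probability $C/n^2$ per line.

For integers $k\ge2$ and unit $t$, we have $\E|a_e-\mu_e|^k\le\E w_e\le C\rho$ and
\[
\E|(a_e-\mu_e)Z_e^\top t|^k\le\E w_e|Z_e^\top t|^k\le C^kk!\rho .
\]
Bernstein's inequality and the same net bound the two quantities in (c) by $C(\sqrt{n\rho\log n}+\log n)$ and $C(\sqrt{N(n+p)}+n+p)$, with the required probability. This gives (c).

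For (d), let $\Psi(t)=\sum_q\min\{|Z_q^\top t|,1\}$. Use $y^2\le\min\{|y|,1\}^{1/2}(|y|^3+y^4)^{1/2}$, the Cauchy--Schwarz inequality and Assumption \ref{ass}. They give $\E\Psi(t)\ge3c_1n^4$ for all unit $t$ and some $c_1>0$. A dyad occurs in at most $4n^2$ quadruples, so changing one pair $(Z_{ij},Z_{ji})$ changes $\Psi(t)$ by at most $8n^2$. By McDiarmid's inequality, $P\{\Psi(t)<2c_1n^4\}\le\exp(-cn^2)$. Under \eqref{op}, $\Psi$ is $Cn^4$-Lipschitz. Since $p\le n^2\epsilon^2$, a net of size $C^p$ shows that, with the required probability, $\Psi(t)\ge c_1n^4$ for all unit $t$.

Given $\theta\in\Omega$ and $S$, let $G=\{e\notin S:|Z_e^\top\gamma|\le C_1\}$. For large $C_1$, \eqref{op} gives $|\cE\setminus G|\le c_1n^2/8$. The terms $T_e^\top\eta'$ cancel in each double difference. Hence, for unit $t$,
\[
c_1n^4\le\Psi(t)\le4n^2\sum_{e\in G}|T_e^\top\eta'+Z_e^\top t|+4n^2|\cE\setminus G| .
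\]
By the Cauchy--Schwarz inequality, $\sum_G(T_e^\top\eta'+Z_e^\top t)^2\ge cn^2$. On $G$ we have $\mu'(x_e^\top\theta)\ge c\rho$, which proves (d).
\end{proof}

Let $\check\theta$ maximize $\ell$ over $\Omega$. Here and below we take the maximizer of least norm. Put
\[
\zeta_e=Z_e^\top(\check\gamma-\gamma^*),\qquad \chi=\epsilon+\|\check\gamma-\gamma^*\|_2\le2 .
\]
When $p>n$, an unfavourable direction $\check\gamma-\gamma^*$ could make $\zeta_e$ large along an entire line. The next lemma excludes this. It does not require $\max_e|\zeta_e|$ to be small, and so avoids a logarithmic loss in $p$.

\begin{lemma}\label{lem:leave}
With probability at least $1-C/n$, every line $\cI$ satisfies
\[
\sum_{e\in\cI}(\exp|\zeta_e|-1)^2\le Cn\chi^2 .
\]
\end{lemma}

\begin{proof}
Fix a subset $S$ of a line with $|S|=k\ge1$. Let $S'$ consist of the dyads in $S$ and their reversals. Let $\ell_S$ be the log-likelihood with the terms in $S'$ deleted, let $\theta^S$ maximize it over $\Omega$, and put $d=\check\gamma-\gamma^S$. On $\cA$,
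\[
cN\|d\|_2^2\le\ell_S(\theta^S)-\ell_S(\check\theta)\le\sum_{e\in S'}|x_e^\top(\check\theta-\theta^S)|\le4k+C\epsilon\sqrt{kN}\,\|d\|_2 .
\]
The first inequality uses first-order optimality of $\theta^S$ and Lemma \ref{lem:event}(d). The second uses $\ell(\check\theta)\ge\ell(\theta^S)$ and the fact that each term of $\ell$ is $1$-Lipschitz in $x_e^\top\theta$. The third uses the definition of $\Omega$ and Lemma \ref{lem:event}(a). It follows that
\[
\|d\|_2\le C\sqrt{k/N}\le C\epsilon,\qquad \sum_{e\in S}(Z_e^\top d)^2\le Ck\epsilon^2,\qquad \|\gamma^S-\gamma^*\|_2\le C\chi .
\]
Let $t_S$ be the unit vector in the direction of $\gamma^S-\gamma^*$, or a fixed unit vector if this difference vanishes. Then, on $\cA$,
\[
\sum_{e\in S}\zeta_e^2/\chi^2\le Ck+C\sum_{e\in S}(Z_e^\top t_S)^2 .
\]
The vector $t_S$ depends only on the data outside $S'$. It is therefore independent of the mutually independent vectors $Z_e$, $e\in S$. By Assumption \ref{ass}, there are constants $c_2,C_2$ such that the variables $Y_e=\exp(c_2\zeta_e^2/\chi^2)\ge1$ satisfy
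\begin{equation}\label{prod}
\E\Big[1_{\cA}\prod_{e\in S}Y_e^6\Big]\le C_2^{\,k}.
\end{equation}

The case $k=1$ and a union bound give $P(\cA,\ \max_eY_e>\sqrt n)\le C_2/n$. Next take $k=\lceil2\log n\rceil$. Let $\Sigma$ be the sum of $Y_{e_1}\cdots Y_{e_k}$ over ordered $k$-tuples of distinct dyads in $\cI$. Summing over one index at a time shows that
\[
\Sigma\ge\Big(\sum_{e\in\cI}Y_e-k\max_eY_e\Big)_+^k .
\]
By \eqref{prod}, $P\{\cA,\ \Sigma>(3C_2n)^k\}\le3^{-k}\le n^{-2}$. Hence, with probability at least $1-C/n$, all $2n$ lines satisfy $\sum_{\cI}Y_e\le3C_2n+k\sqrt n\le Cn$. Finally, $\chi\le2$ gives
\[
(\exp|\zeta_e|-1)^2\le\zeta_e^2\exp(2|\zeta_e|)\le C\chi^2Y_e .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:random}]
We work on the events of Lemmas \ref{lem:event} and \ref{lem:leave}. Let $v$ be the potential of $\check\eta-\eta^*$, with extreme values $v_{\max}$ and $v_{\min}$. Put $y_e=T_e^\top(\check\eta-\eta^*)\in[-1,1]$. We can write $\mu(x_e^\top\check\theta)-a_e=\widetilde w_ey_e+r_e$, where $\widetilde w_e\in[w_e/3,3w_e]$ and
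\[
r_e=\mu_e-a_e+\{\mu(\pi_e+y_e+\zeta_e)-\mu(\pi_e+y_e)\}.
\]
By \eqref{ratio}, the term in braces is at most $3w_e(\exp|\zeta_e|-1)$ in absolute value. The two lemmas and the Cauchy--Schwarz inequality give $|\sum_{\cI}r_e|\le Cn\rho\chi$ for every line.

Both $\ell$ and $\osc$ are unchanged by a common shift of the potentials, so we may vary the potential at any of the $2n$ vertices. If $v_k>v_{\min}$, a small decrease of $v_k$ stays in $\Omega$. Optimality of $\check\theta$ then gives $\sum_l\widetilde w_{kl}(v_k-v_l)\le Cn\rho\chi$, where $l$ runs over the neighbours of $k$. Since $\sum_l\widetilde w_{kl}\le Cn\rho$,
\[
\sum_l\widetilde w_{kl}(v_{\max}-v_l)\le Cn\rho(\chi+v_{\max}-v_k).
\]
The summands are nonnegative. By Lemma \ref{lem:event}(b), all but at most $n/5$ neighbours of $k$ therefore satisfy
\begin{equation}\label{spread}
v_{\max}-v_l\le C_3(\chi+v_{\max}-v_k).
\end{equation}

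Put $C_4=C_3(1+C_3)$, and suppose that $v_{\max}-v_{\min}>2C_4\chi$. Apply \eqref{spread} at a vertex attaining $v_{\max}$, and then at one of the neighbours so obtained. More than half of the senders and more than half of the receivers then have potential within $C_4\chi$ of $v_{\max}$. By symmetry the same holds for $v_{\min}$, which is a contradiction. Hence $\osc(\check\eta-\eta^*)\le2C_4\chi$.

Now expand $\ell$ at $\theta^*$, and use $\ell(\check\theta)\ge\ell(\theta^*)$ with Lemma \ref{lem:event}(c,d):
\[
cN\|\check\gamma-\gamma^*\|_2^2\le\sum_e(a_e-\mu_e)(y_e+\zeta_e)\le CN\epsilon\big\{\osc(\check\eta-\eta^*)+\|\check\gamma-\gamma^*\|_2\big\}\le CN\epsilon\chi .
\]
This gives $\chi\le C\epsilon$, and hence $\osc(\check\eta-\eta^*)\le C\epsilon$. For small $\epsilon$, the point $\check\theta$ is interior to $\Omega$. By concavity it maximizes $\ell$ over the whole space. Lemma \ref{lem:event}(d) and the fact that the $T_e$ span $\R^{2n-1}$ show that the $x_e$ span $\R^{2n-1+p}$. The maximizer is therefore unique.
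\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Choose $\nu_0$ with $\mu'(\nu_0)=\rho$. Let $P_0$ be the law of the data when all $\alpha_i=\nu_0$, all $\beta_j=0$ and $\gamma=0$. The Kullback--Leibler divergence of a Bernoulli law with log-odds $\nu_0+u$ from one with log-odds $\nu_0$ is
\[
\int_0^uy\,\mu'(\nu_0+y)\,dy\le\rho u^2\exp|u| .
\]
We use Fano's inequality in the following form. If $m\ge16$ laws each have divergence at most $\frac14\log m$ from $P_0$, then every rule for choosing among them has maximal error probability at least $1/2$.

First increase a single $\alpha_i$ by $s=c\min\{1,\sqrt{\log n/(n\rho)}\}$. This gives $n$ points of $\Theta_n$ at mutual distance $s$. Each has divergence at most $3n\rho s^2\le\frac14\log n$. So every estimator has error at least $s/2$ with probability at least $1/2$ at one of these points. This proves the theorem when $p\le n\log n$.

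If $p>n\log n$, keep the node parameters of $P_0$ and take $\gamma=st$. Here $s=c\min\{1,\sqrt{p/(n^2\rho)}\}$, and $t$ runs over a $1/2$-separated set of $2^p$ points in the unit ball. By Assumption \ref{ass}, each divergence is at most
\[
\rho\sum_e\E\big[(Z_e^\top\gamma)^2\exp|Z_e^\top\gamma|\big]\le Cn^2\rho s^2\le\tfrac14p\log2 .
\]
Fano's inequality now gives an error of at least $s/4$ with probability at least $1/2$ at one of these points. \qed

\end{document}
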